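\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\rs}{\mathbf{r}^{*}}
\newcommand{\h}{\mathbf{h}}

\title{A short proof of sequential $\delta$-optimality for consumption and
investment under stochastic volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

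\begin{document}
\maketitle

\begin{abstract}
We study an investor with utility $x^\gamma$, $0<\gamma<1$, in a market whose
bounded, nondegenerate volatility is driven by an independent
Ornstein--Uhlenbeck factor. The drift parameters are estimated on $[0,T_0]$,
$T_0>1$, and the estimates are used on $[T_0,T]$. Berdjane and
Pergamenshchikov showed that this strategy is $\delta$-optimal. We give a
short proof, based on an exact formula for the lost utility, which uses no
partial differential equation. Our level $\delta$ is explicit and linear in
the estimation errors. It implies the original levels under a condition on
their free constant, automatic for $T-T_0\ge1$, and after one factor is
corrected in the case of an unknown appreciation rate. Examples show that the
original inequalities fail without these two amendments.
\end{abstract}

\noindent\textbf{Key words.} Consumption and investment, stochastic
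volatility, truncated sequential estimate, martingale optimality principle,
$\delta$-optimal strategy.

\smallskip
\noindent\textbf{AMS subject classifications.} 62L12, 91G10, 93E20.

\section{Introduction}

We consider Merton's consumption and investment problem \cite{Merton} on a
finite horizon, with power utility, when the volatility depends on an
Ornstein--Uhlenbeck factor. The drift $\alpha$ of the factor is unknown, and
the appreciation rate $\mu$ of the stock may be unknown too. The investor
estimates them on $[0,T_0]$ and then acts on $[T_0,T]$ as if the estimates
were exact. The main result of Berdjane and Pergamenshchikov
\cite[Theorems 8.2 and 8.6]{BP} is that the expected utility lost in this way
does not exceed an explicit level $\delta$.

The proof in \cite{BP}, the only one we know, first solves the
Hamilton--Jacobi--Bellman equation in the classical sense and appeals to the
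verification argument of \cite{BP13}. This gives the value function
$x^\gamma h(t,y)$. It then bounds $\partial h/\partial y$ by means of Gaussian
bridges, compares $h$ with its estimate in a weighted metric, and compares the
two wealth processes through Gronwall's inequality.

Our proof replaces these steps by two observations. First, one application of
It\^o's formula expresses the loss of any bounded strategy as an explicit
integral. This needs no derivative of $h$ and involves only one wealth
process. Second, the same formula shows that $h$ is a maximum over a set of
consumption rates which does not depend on $\alpha$ or $\mu$. So the
dependence of $h$ on the parameters can be estimated with the consumption rate
held fixed. Known and unknown $\mu$ are treated together.

The tools themselves are not new. We keep the Feynman--Kac fixed point of
\cite{DK,BP13,BP}. We also keep the sequential estimate of \cite{Novikov},
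truncated as in \cite{KP}, and our analysis of it is a shortened form of the
one in \cite{BP}. The loss formula is the martingale optimality principle with
its remainder retained; see \cite{HIM,CH,Nutz} for this principle without
smoothness. Writing the reduced value function as a discounted control problem
is a device used, for instance, in \cite{FH,Zawisza}. The cost of estimating
the drift in Merton's model is discussed in \cite{Rogers}, and sensitivity to
the risk premium in \cite{MS}. The familiar idea that the loss near an optimum
is of second order has recently been applied to trading with estimated
parameters and transaction costs in \cite{Lee}.

Section~\ref{sec:model} describes the market and Section~\ref{sec:def}
constructs $h$. The loss formula is proved in Section~\ref{sec:known}.
Section~\ref{sec:unknown} completes the proof of $\delta$-optimality, for all
$1<T_0<T$ (the estimate of \cite{BP} is defined only for $T_0>1$). For fixed
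$T-T_0$ the same proof gives an expected loss $O(T_0^{-1})$, where \cite{BP}
has $O(T_0^{-\gamma/2})$. The appendix is not needed for the proof. It derives
the levels printed in \cite{BP} from ours, with two amendments: their free
constant must be large enough when $T-T_0<1$, and for unknown $\mu$ one factor
must be replaced by its maximum with $1$. It also shows that neither amendment
can be dropped.

\section{Market model}\label{sec:model}

Let $(W,U)$ be a standard two-dimensional Wiener process with respect to a
filtration $(\cF_t)_{0\le t\le T}$ satisfying the usual conditions. The
interest rate is $r\ge0$. The stock price and the factor follow
\[
\dd S_t=S_t\big(\mu\,\dd t+\sigma(Y_t)\,\dd W_t\big),\qquad
\dd Y_t=\alpha Y_t\,\dd t+\beta\,\dd U_t .
\]
Here $Y_0$ is nonrandom, $\beta>0$, and $\alpha_2\le\alpha\le\alpha_1<0$ for
known $\alpha_1,\alpha_2$. The function $\sigma$ has a bounded derivative and
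$0<\sigma_1\le\sigma\le\sigma^*<\infty$. We write $Y^{t,y}$ for the factor
started from $y$ at time $t$. For $s\ge t$,
\begin{equation}\label{eq:OU}
Y^{t,y}_s\ \text{ is Gaussian with mean } ye^{\alpha(s-t)}
\text{ and variance at most }\ \iota_0^2:=\frac{\beta^2}{2|\alpha_1|}.
\end{equation}

An admissible strategy is a progressively measurable pair $\vartheta=(\pi,c)$
with $c\ge0$ and $\int_0^T(\pi_s^2+c_s)\,\dd s<\infty$ a.s. The fraction of
wealth held in the stock is $\pi_s/\sigma(Y_s)$, and $c_s$ is the consumption
rate per unit of wealth. With the risk premium $\theta(y)=(\mu-r)/\sigma(y)$,
the wealth is the positive solution of
\[
\dd X_s=X_s\big(r+\pi_s\theta(Y_s)-c_s\big)\dd s+X_s\pi_s\,\dd W_s .
\]
Let $\cV$ be the set of admissible strategies and fix $0<\gamma<1$. For
processes started from $X_t=x>0$ and $Y_t=y$ we put
\[
J(t,x,y,\vartheta)=\E\Big(\int_t^T(c_sX_s)^\gamma\dd s+X_T^\gamma\Big),
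\qquad J^*(t,x,y)=\sup_{\vartheta\in\cV}J(t,x,y,\vartheta).
\]

Besides basic It\^o calculus we use two textbook facts
\cite[Section 3.4]{KS}. The first is that a bounded functional of a Wiener
process equals its mean plus a stochastic integral with respect to that
process. The second is that a continuous local martingale $M$ with $M_0=0$ can
be written as $M_t=B_{\langle M\rangle_t}$, where $B$ is a Wiener process,
possibly on a larger space, and each $\langle M\rangle_t$ is a stopping time.
Optional sampling of the submartingale $B^{2j}$ then gives, for a constant $v$,
\begin{equation}\label{eq:mom}
\E M_t^{2j}\le(2j-1)!!\,v^j\qquad\text{if }\ \langle M\rangle_t\le v .
\end{equation}

\section{Useful definitions}\label{sec:def}

We set $\wt T=T-T_0$, $\cK=[T_0,T]\times\bbr$, $q=1/(1-\gamma)$ and
\[
Q=\gamma\Big(r+\frac{q\theta^2}{2}\Big),\qquad Q_*=\sup Q,\qquad
Q_1^*=\sup|Q'|,\qquad \rs=(1+\wt T)e^{Q_*\wt T}.
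\]
These constants are finite and $Q\ge0$. With
$G_s=\exp\int_t^sQ(Y^{t,y}_u)\,\dd u$, the Feynman--Kac mapping of \cite{BP} is
\begin{equation}\label{eq:L}
\cL_f(t,y)=\E\Big(G_T+\frac1q\int_t^TG_s\,f(s,Y^{t,y}_s)^{1-q}\,\dd s\Big).
\end{equation}

\begin{proposition}\label{pr:h}
Exactly one bounded continuous function $h\ge1$ on $\cK$ satisfies $h=\cL_h$.
Moreover,
\begin{equation}\label{eq:hbound}
1\le h(t,y)\le(1+\wt T)e^{Q_*(T-t)} .
\end{equation}
\end{proposition}

\begin{proof}
Let $f\ge1$ be bounded and continuous. Then $\cL_f$ obeys \eqref{eq:hbound},
and it is continuous by dominated convergence. The function $z^{1-q}/q$ is
$\gamma$-Lipschitz on $[1,\infty)$, and
\[
\int_t^Te^{Q_*(s-t)}e^{(Q_*+1)(T-s)}\dd s\le e^{(Q_*+1)(T-t)} .
\]
So $\cL$ is a $\gamma$-contraction for the norm
$\sup_\cK e^{-(Q_*+1)(T-t)}|f(t,y)|$, and Banach's theorem applies.
\end{proof}

By uniqueness, this is the function $h$ of \cite{BP}.

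\section{Known parameters}\label{sec:known}

In this section we fix $(t,y)\in\cK$ and $x>0$, and write $Y=Y^{t,y}$ and
$h_s=h(s,Y_s)$. We define the \emph{loss rate} of a strategy by
\begin{equation}\label{eq:ell}
\ell_s=\frac{\gamma h_s}{2q}\big(\pi_s-q\theta(Y_s)\big)^2
+\Big[\gamma c_sh_s+(1-\gamma)h_s^{1-q}-c_s^\gamma\Big].
\end{equation}
Since $c^\gamma=(ch)^\gamma(h^{1-q})^{1-\gamma}$, the weighted
arithmetic--geometric mean inequality gives $\ell\ge0$. The rate vanishes for
the bounded strategy
\begin{equation}\label{eq:opt}
\pi^*_s=q\theta(Y_s),\qquad c^*_s=h_s^{-q}\in(0,1].
\end{equation}

\begin{theorem}\label{th:loss}
Every $\vartheta\in\cV$ satisfies
\begin{equation}\label{eq:loss}
J(t,x,y,\vartheta)+\E\int_t^TX_s^\gamma\ell_s\,\dd s\le x^\gamma h(t,y),
\end{equation}
with equality if $\vartheta$ is bounded. In particular
$J^*(t,x,y)=x^\gamma h(t,y)$, and \eqref{eq:opt} is optimal.
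\end{theorem}

\begin{proof}
By the Markov property and the equation $h=\cL_h$, the process
\[
G_sh_s+\frac1q\int_t^sG_uh_u^{1-q}\,\dd u
\]
is the conditional expectation of its terminal value given $\cF_s$. That value
is a bounded functional of $U$, so the process is a constant plus a stochastic
integral with respect to $U$. Thus, for some integrand $\psi$,
\[
\dd h_s=-\big(Q(Y_s)h_s+(1-\gamma)h_s^{1-q}\big)\dd s+\psi_s\,\dd U_s .
\]
On the other hand, It\^o's formula and completion of the square give
\begin{equation}\label{eq:Xg}
\dd X_s^\gamma=X_s^\gamma\Big(Q(Y_s)-\gamma c_s
-\frac{\gamma}{2q}\big(\pi_s-q\theta(Y_s)\big)^2\Big)\dd s
+\gamma X_s^\gamma\pi_s\,\dd W_s .
\end{equation}
As $\langle W,U\rangle=0$, the product rule shows that
\[
X_s^\gamma h_s+\int_t^sX_u^\gamma\big(c_u^\gamma+\ell_u\big)\dd u
\]
is a local martingale. It is nonnegative, hence a supermartingale, and
\eqref{eq:loss} follows because $h_T=1$. If $\vartheta$ is bounded, then
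$\ell$ is bounded and $\E\sup_sX_s^\gamma<\infty$, so it is a martingale.
\end{proof}

We call a process \emph{$U$-adapted} if it is progressively measurable for the
filtration of $(U_s-U_t)_{s\ge t}$. Suppose that $\vartheta$ is bounded and
$U$-adapted. Given $U$, the linear equation \eqref{eq:Xg} has nonrandom
coefficients, and therefore
\begin{equation}\label{eq:cond}
\E(X_s^\gamma\mid U)=x^\gamma\exp\int_t^s\Big(Q(Y_u)-\gamma c_u
-\frac{\gamma}{2q}\big(\pi_u-q\theta(Y_u)\big)^2\Big)\dd u .
\end{equation}
Taking $\pi=\pi^*$, we obtain from Theorem~\ref{th:loss} that
\begin{equation}\label{eq:max}
h(t,y)=\max_c\,\E\,\Phi\big(c,Q(Y)\big),
\end{equation}
where $c$ runs over the $U$-adapted processes with values in $[0,1]$ and
\[
\Phi(c,a)=\int_t^Tc_s^\gamma\,e^{\int_t^s(a_u-\gamma c_u)\dd u}\,\dd s
+e^{\int_t^T(a_u-\gamma c_u)\dd u}.
\]

\section{Unknown parameters}\label{sec:unknown}

Let $\wh\alpha\in[\alpha_2,\alpha_1]$ and $\wh\mu$ be the
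$\cF_{T_0}$-measurable estimates defined below. We denote by
$\wh\theta,\wh Q,\wh h$ the functions $\theta,Q,h$ computed with these values
in place of $\alpha,\mu$. Starting from the wealth $x$ at time $T_0$, the
investor uses
\[
\wh\pi_t=q\,\wh\theta(Y_t),\qquad \wh c_t=\wh h(t,Y_t)^{-q}
\]
in the true market. Let $\wh X$ be the resulting wealth and
$\E_{T_0}=\E(\,\cdot\mid\cF_{T_0})$. We have to compare
\[
\wh J^*_{T_0}=\E_{T_0}\Big(\int_{T_0}^T(\wh c_t\wh X_t)^\gamma\dd t
+\wh X_T^\gamma\Big)
\qquad\text{with}\qquad J^*_{T_0}=J^*(T_0,x,Y_{T_0}).
\]
We use the notation
\[
\ov\alpha=\wh\alpha-\alpha,\qquad \ov\mu=\wh\mu-\mu,\qquad
\varpi=|\ov\mu|+\ov\mu^2,\qquad \rho=\big(2\iota_0^2+Y_{T_0}^2\big)^{1/2}.
\]

\subsection{Sequential procedure}

The estimates are those of \cite{BP}. Put
\[
H=\frac{\beta^2}{2|\alpha_2|}\big(T_0-T_0^{5/6}\big),\qquad
\tau=\inf\Big\{t:\int_0^tY_s^2\,\dd s\ge H\Big\}.
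\]
The threshold $H$ is positive exactly when $T_0>1$, which we assume from now
on. The estimate $\wh\alpha$ is the projection onto $[\alpha_2,\alpha_1]$ of
\[
\mathbf 1_{\{\tau\le T_0\}}\,\frac1H\int_0^\tau Y_t\,\dd Y_t .
\]
If $\mu$ is unknown we take $\wh\mu=T_0^{-1}\int_0^{T_0}\dd S_t/S_t$, and
otherwise $\wh\mu=\mu$. The accuracies, also from \cite{BP}, are
\[
\epsilon^2=\frac{\beta^2}{H}+\frac{\alpha_2^2\,\mathbf k}{\beta^{12}T_0^2},
\qquad
\epsilon_2=\frac{\sigma^*}{\sqrt{T_0}}+\frac{(\sigma^*)^2}{T_0},
\]
where $\mathbf k=3^5\big(Y_0^6+(1+15^3(2\beta)^6)\mathbf k_1\big)$ and
$\mathbf k_1=32(Y_0^6+15\iota_0^6)$. Note that
$\mathbf k\ge136\,\beta^6\mathbf k_1$.

\begin{proposition}\label{pr:est}
For $T_0>1$,
\[
\E\,\ov\alpha^2\le\epsilon^2,\qquad
\E\,\rho|\ov\alpha|\le2\iota_0\epsilon,\qquad \E\,\varpi\le\epsilon_2 .
\]
\end{proposition}

\begin{proof}
Let $M=\int_0^{\tau\wedge T_0}Y_t\,\dd U_t$. We always have
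$|\ov\alpha|\le|\alpha_2|$, and $|\ov\alpha|\le\beta|M|/H$ on
$\{\tau\le T_0\}$. By \eqref{eq:mom} with $v=H$,
\begin{equation}\label{eq:amom}
\E\,\ov\alpha^{2j}\le(2j-1)!!\,(\beta^2/H)^j+\alpha_2^{2j}\,\P(\tau>T_0).
\end{equation}
On $\{\tau>T_0\}$, It\^o's formula gives
\[
Y_{T_0}^2-2\beta M=Y_0^2+\beta^2T_0+2\alpha\int_0^{T_0}Y_t^2\,\dd t
\ge\beta^2T_0-2|\alpha_2|H=\beta^2T_0^{5/6}.
\]
So on this event $Y_{T_0}^2\ge\beta^2T_0^{5/6}/2$ or
$|M|\ge\beta T_0^{5/6}/4$. By \eqref{eq:OU} and \eqref{eq:mom} we have
$\E Y_{T_0}^6\le\mathbf k_1$ and $\E M^6\le15H^3\le\mathbf k_1T_0^3/32$.
Markov's inequality yields
\begin{equation}\label{eq:tail}
\P(\tau>T_0)\le\frac{8\,\mathbf k_1}{\beta^6T_0^{5/2}}
+\frac{128\,\mathbf k_1}{\beta^6T_0^2}\le\frac{\mathbf k}{\beta^{12}T_0^2}.
\end{equation}
With \eqref{eq:amom} for $j=1$, this is the first bound.

Next put $w=Y_0^2/(\beta^2T_0)$. From \eqref{eq:OU} and
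$e^{2\alpha T_0}\le1/(2|\alpha_1|T_0)$ we get $\E\rho^2\le(3+w)\iota_0^2$.
Moreover $w\,\E\ov\alpha^2\le\epsilon^2$. This is clear if $w\le1$, and
otherwise
\[
w\,\E\ov\alpha^2\le w^3\alpha_2^2\le\frac{\alpha_2^2Y_0^6}{\beta^6T_0^2}
\le\epsilon^2 .
\]
Thus $\E\rho^2\,\E\ov\alpha^2\le4\iota_0^2\epsilon^2$, and the Cauchy--Schwarz
inequality gives the second bound. For unknown $\mu$ we have
$\ov\mu=T_0^{-1}\int_0^{T_0}\sigma(Y_t)\,\dd W_t$, so
$\E\ov\mu^2\le(\sigma^*)^2/T_0$. This gives the third bound.
\end{proof}

\subsection{Known or unknown appreciation rate $\mu$}

The level $\delta$ is expressed through the nonrandom constants
\[
b=\frac{q\,(1+|\mu-r|)}{\sigma_1^2},\qquad
K_1=\frac{\gamma\,\wt T^2\,\rs Q_1^*}{2|\alpha_1|},\qquad
K_2=\frac{\gamma\,\wt T(1+\wt T)\,b}{2}.
\]
They do not involve $\alpha$. Like $\rs$, they are nondecreasing in $|\mu-r|$,
so any known upper bound for $|\mu-r|$ may be substituted.

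\begin{theorem}\label{th:main}
For all $1<T_0<T$ and $x>0$, almost surely
\begin{equation}\label{eq:main1}
0\le J^*_{T_0}-\wh J^*_{T_0}\le
x^\gamma\rs\min\big\{1,\;K_1\rho|\ov\alpha|+K_2\varpi\big\}.
\end{equation}
Consequently
\begin{equation}\label{eq:main2}
\E\,|\wh J^*_{T_0}-J^*_{T_0}|\le
\delta:=x^\gamma\rs\min\big\{1,\;2\iota_0K_1\epsilon+K_2\epsilon_2\big\}.
\end{equation}
If $\mu$ is known, both bounds hold without the terms containing $K_2$.
\end{theorem}

\begin{proof}
We work conditionally on $\cF_{T_0}$. Then $\wh\alpha,\wh\mu,Y_{T_0}$ are
constants, and the strategy $(\wh\pi,\wh c)$ is bounded and $U$-adapted. By
Theorem~\ref{th:loss},
\begin{equation}\label{eq:id}
J^*_{T_0}-\wh J^*_{T_0}=\E_{T_0}\int_{T_0}^T\wh X_t^\gamma\ell_t\,\dd t .
\end{equation}
This quantity lies between $0$ and $J^*_{T_0}\le x^\gamma\rs$.

Put $h_t=h(t,Y_t)$, $g_t=\wh h(t,Y_t)$ and $\lambda_t=|\ln(g_t/h_t)|$.
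Substituting $\wh c_t=g_t^{-q}$ in \eqref{eq:ell}, we find
\begin{equation}\label{eq:ellhat}
\ell_t=\frac{\gamma q\,\ov\mu^2}{2\sigma^2(Y_t)}\,h_t
+\gamma\int_{h_t}^{g_t}\big(z^{-q}-g_t^{-q}\big)\dd z .
\end{equation}
For $z$ between $h_t$ and $g_t$ we have
\begin{equation}\label{eq:z}
|z^{-q}-g_t^{-q}|\le\min(z,g_t)^{-q}\le h_t/z .
\end{equation}
Indeed, the middle term is at most $1$ if $g_t\le z\le h_t$, and at most $1/z$
if $h_t\le z\le g_t$. Hence $\ell_t\le\gamma h_t(b\ov\mu^2/2+\lambda_t)$, and
this bound is a function of $U$. By \eqref{eq:hbound} and \eqref{eq:cond},
$h_t\,\E_{T_0}(\wh X_t^\gamma\mid U)\le x^\gamma\rs$. Therefore
\begin{equation}\label{eq:key}
J^*_{T_0}-\wh J^*_{T_0}\le\gamma x^\gamma\rs
\int_{T_0}^T\Big(\frac{b\,\ov\mu^2}{2}+\E_{T_0}\lambda_t\Big)\dd t .
\end{equation}
By \eqref{eq:OU}, $\E_{T_0}(\iota_0^2+Y_t^2)\le\rho^2$. So
Lemma~\ref{le:stab} below gives
\begin{equation}\label{eq:lambda}
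\E_{T_0}\lambda_t\le\big(\E_{T_0}\lambda_t^2\big)^{1/2}\le
(T-t)\Big(b\varpi+\frac{\rs Q_1^*}{|\alpha_1|}\,\rho|\ov\alpha|\Big).
\end{equation}
Integrating in $t$ and using $\ov\mu^2\le\varpi$, we get \eqref{eq:main1}.
Taking expectations and applying Proposition~\ref{pr:est}, we get
\eqref{eq:main2}. For known $\mu$ we have $\varpi=0$.
\end{proof}

\begin{lemma}\label{le:stab}
For any numbers $\wh\alpha\in[\alpha_2,\alpha_1]$, $\wh\mu\in\bbr$ and any
$(t,y)\in\cK$,
\[
\Big|\ln\frac{\wh h(t,y)}{h(t,y)}\Big|\le
(T-t)\Big(b\varpi+\frac{\rs Q_1^*}{|\alpha_1|}
\sqrt{\iota_0^2+y^2}\;|\ov\alpha|\Big).
\]
In particular, $h$ is continuous, hence measurable, in the parameters.
\end{lemma}

\begin{proof}
Let $Y$ and $\wh Y$ start from $y$ at time $t$ and be driven by the same $U$,
with drift parameters $\alpha$ and $\wh\alpha$. By \eqref{eq:max}, $h(t,y)$
and $\wh h(t,y)$ are the maxima of $\E\Phi(c,Q(Y))$ and
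$\E\Phi(c,\wh Q(\wh Y))$ over the same set of processes $c$. We compare both
with
\[
h^\circ=\max_c\E\,\Phi\big(c,Q(\wh Y)\big)\ge1 .
\]
The definition of $\Phi$ shows that
\begin{equation}\label{eq:Phi}
|\ln\Phi(c,a)-\ln\Phi(c,a')|\le\int_t^T|a_s-a'_s|\,\dd s .
\end{equation}
Since
$|\wh Q-Q|=\gamma q\,|2(\mu-r)\ov\mu+\ov\mu^2|/(2\sigma^2)\le b\varpi$,
it follows that $|\ln\wh h(t,y)-\ln h^\circ|\le(T-t)b\varpi$.

Further, $\dd(\wh Y_s-Y_s)=\big(\wh\alpha(\wh Y_s-Y_s)+\ov\alpha Y_s\big)\dd s$.
So, by \eqref{eq:OU},
\[
\E|\wh Y_s-Y_s|\le|\ov\alpha|\int_t^se^{\wh\alpha(s-u)}\,\E|Y_u|\,\dd u
\le\frac{|\ov\alpha|}{|\alpha_1|}\sqrt{\iota_0^2+y^2}.
\]
Both $\Phi(c,Q(Y))$ and $\Phi(c,Q(\wh Y))$ are at most $\rs$. Hence
\eqref{eq:Phi} implies
\[
|\ln h^\circ-\ln h(t,y)|\le|h^\circ-h(t,y)|
\le\rs Q_1^*\int_t^T\E|\wh Y_s-Y_s|\,\dd s .
\]
Adding the two estimates proves the lemma.
\end{proof}

The proof of $\delta$-optimality is now complete. A small change in it gives a
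faster rate.

\begin{corollary}
If $\wt T$ and the market are fixed and $T_0\to\infty$, then
$\E|\wh J^*_{T_0}-J^*_{T_0}|=O(x^\gamma/T_0)$.
\end{corollary}

\begin{proof}
The left side of \eqref{eq:z} is also at most $q\lambda_t\min(z,g_t)^{-q}$. So
\eqref{eq:key} holds with $q\lambda_t^2$ in place of $\lambda_t$. In view of
\eqref{eq:lambda}, it suffices to show that $\E\varpi^2$ and
$\E\rho^2\ov\alpha^2$ are $O(1/T_0)$. For the first, use \eqref{eq:mom}. For
the second, $\E\rho^4$ is bounded by \eqref{eq:OU}, and
$\E\ov\alpha^4=O(T_0^{-2})$ by \eqref{eq:amom} and \eqref{eq:tail}.
\end{proof}

\appendix
\section{The original levels}

\subsection{Comparison of the constants}

We first list the constants of \cite[Section 8]{BP}. They contain a free
parameter $\zeta_0>0$, an integer $m\ge1$ and, for unknown $\mu$, a bound
$\mu_2\ge|\mu|$. Let $\mathbf a=q\theta^2+r-h^{-q}$, let $\wh{\mathbf a}$ be
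its estimated version, and put $\varkappa=Q_*+\zeta_0+2\gamma+1$ and
$L=e^{\varkappa\wt T}/\varkappa$. Then
\begin{gather*}
c_0=2\sup_\cK(\mathbf a^2+q^2\theta^2),\qquad
\wt d=2e^{\wt T(\sup\wh{\mathbf a}+(\sup q\wh\theta)^2)},\qquad
\wt c=4\wt Te^{c_0\wt T}\wt d^{\,2},\\
h_1^*=\wt Te^{Q_*\wt T}\Big(Q_1^*+\frac{Q_1^*\wt T}{q}
+\frac3q\sqrt{\frac{2|\alpha_2|}{\beta^2(1-e^{2\alpha_2})}}\,\Big),\\
\h_1=\frac{1+2\gamma+\zeta_0}{1+\zeta_0}\,
\frac{\wt T\,(2Q_1^*\wt T+\gamma h_1^*)}{|\alpha_1|},\qquad
\h_2=\frac{2\gamma q(\mu_2+r)\wt T^2}{\sigma_1^2\iota_0},\\
k'=\frac{2q\sqrt{\wt c\,\wt T}\,(2\mu_2+r+\sigma_1+1)}{\sigma_1^2},\qquad
C_m=(2\iota_0)^\gamma+\big((2m-1)!!\,\iota_0^{2m}\big)^{\gamma/(2m)},\\
\Gamma=\big(q\wt T\wt d^{\,\gamma}+(1+\wt T)(\wt cq)^{\gamma/2}\big)L^\gamma,
\qquad
\Gamma_0=\big((2\wt cq)^{\gamma/2}+\sqrt{2\wt cq}+q\wt d^{\,\gamma}\big)L^\gamma,\\
\Gamma_1=(1+\wt T)(k')^\gamma+\Gamma_0\h_2^\gamma,\qquad
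\Gamma_2=\Gamma_0\h_1^\gamma .
\end{gather*}
Some of these depend on the estimates through $\wt d$. The next result holds
for every value of the estimates. Put $R=(2\iota_0+|Y_{T_0}|)^\gamma$ and
$R_0=3\iota_0^\gamma+|Y_0|^\gamma$.

\begin{proposition}\label{pr:orig}
Let $1<T_0<T$, and let $\zeta_0$ be such that
\begin{equation}\label{eq:zeta}
L\sqrt{\wt T}\ge2 .
\end{equation}
If $\mu$ is known, then
\begin{equation}\label{eq:o1}
\E|\wh J^*_{T_0}-J^*_{T_0}|\le x^\gamma\,\Gamma\h_1^\gamma\,C_m\epsilon^\gamma .
\end{equation}
If $\mu$ is unknown and $|\mu|\le\mu_2$, then
\begin{align}
|\wh J^*_{T_0}-J^*_{T_0}|&\le x^\gamma\big(\Gamma_1\max(1,R)\,\varpi^\gamma
+\Gamma_2R\,|\ov\alpha|^\gamma\big),\label{eq:o2}\\
\E|\wh J^*_{T_0}-J^*_{T_0}|&\le x^\gamma\big(\Gamma_1\max(1,R_0)\,\epsilon_2^\gamma
+\Gamma_2C_m\epsilon^\gamma\big).\label{eq:o3}
\end{align}
\end{proposition}

Since $L\ge e\wt T$, condition \eqref{eq:zeta} holds for every $\zeta_0$ when
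$\wt T\ge1$. For any $\wt T>0$ it holds for all large $\zeta_0$. Inequality
\eqref{eq:o1} is Theorem~8.2 of \cite{BP}. Inequalities
\eqref{eq:o2}--\eqref{eq:o3} are Theorem~8.6 of \cite{BP}, except that $R$ and
$R_0$ stand there in place of the two maxima.

\begin{proof}
We have $\min(1,u+v)\le u^\gamma+v^\gamma$ for $u,v\ge0$, and also
$\rho^\gamma\le R$ and $(2\iota_0)^\gamma\le C_m$. By Theorem~\ref{th:main} it
is enough to check that
\begin{equation}\label{eq:goal}
\Gamma\h_1^\gamma\ge\rs K_1^\gamma,\qquad\Gamma_2\ge\rs K_1^\gamma,\qquad
\Gamma_1\ge\rs K_2^\gamma .
\end{equation}

We begin with a lower bound for $\wt c$. Let $p=1/(1+\wt T)$. The choice
$c_s=1/(1+T-s)$ in \eqref{eq:max} shows that $h(T_0,y)^{-q}\le p$, and the same
holds for $\wh h$. Hence $\sup\wh{\mathbf a}\ge r-p$ and
$\mathbf a(T_0,y)-\mathbf a(T,y)\ge1-p$. The latter gives
$c_0/2\ge\sup q^2\theta^2+(1-p)^2/4$. Since
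$r+\sup q^2\theta^2\ge Q_*/\gamma$ and $p\wt T\le1$, we obtain, with
$A=e^{Q_*\wt T/\gamma}$,
\begin{equation}\label{eq:c}
\sqrt{\wt c}\ge4\sqrt{\wt T}\,A\,e^{\wt T/4-3/2}
\ge\tfrac25\sqrt{\wt T}\,(1+\wt T)\,A .
\end{equation}
The last step uses $e^u\ge eu$ with $u=(1+\wt T)/4$, and $e^{-3/4}>2/5$.

Let $\nu=(1+\wt T)/2$. The first term of $h_1^*$ gives $\nu\h_1\ge K_1$. From
\eqref{eq:zeta}, \eqref{eq:c} and $L\ge e\wt T$ we get
\[
L\ge\nu,\qquad L\sqrt{\wt c}\ge\nu A,\qquad
\sqrt{2\wt c}\ge\wt TA^\gamma,\qquad k'\ge2b\sqrt{\wt c\,\wt T}\ge AK_2 .
\]
Since $\rs=(1+\wt T)A^\gamma$, the first three inequalities show that $\Gamma$
and $\Gamma_0$ are at least $\rs\nu^\gamma$. The fourth shows that
$\Gamma_1\ge\rs K_2^\gamma$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Necessity of the amendments}

In \cite{BP}, the proof of Proposition~A.7 replaces $1+\wt T$ by $2\wt T$, and
the proof of Lemma~8.7 inserts the factor $R$ as if $R\ge1$. The following
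examples show that the stated inequalities are affected. In both we take
$x=1$, $r=Y_0=0$ and $(\alpha_2,\alpha,\alpha_1)=(-3N,-2N,-N)$, and we fix
$\zeta_0$ and $m$.

\begin{example}[the maxima cannot be removed]
Let $\sigma\equiv1$, $\beta=1$, $\mu=0$, $\mu_2=1/N$, $T_0=2$, $T=3$, and let
$N\to\infty$. The functions $Q$ and $\wh Q$ are constant and $\wh\mu=W_2/2$.
So the loss \eqref{eq:id} does not depend on $N$, and it is a.s.\ positive by
\eqref{eq:ellhat}.

For each value of $\wh\mu$, the constants $\Gamma_0$ and $\Gamma_1$ stay
bounded. Moreover $\iota_0$ and $\h_1$ are $O(N^{-1/2})$, and
$(\E\ov\alpha^2)^{1/2}\le\epsilon=O(N^{1/2})$. With $R$ and $R_0$ in place of
the maxima, the right sides of \eqref{eq:o2} and \eqref{eq:o3} would therefore
tend to $0$ in probability.
\end{example}

\begin{example}[condition \eqref{eq:zeta} cannot be omitted]
Let $\gamma>4/5$ and $n\to\infty$. Take $\wt T=n^{-2}$, $\beta^2=N=n^4$,
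$\sigma^{-2}(y)=2+\cos y$ and $\gamma q\mu^2=2n$, so that $Q(y)=n(2+\cos y)$.
Choose $T_0>1$ such that $H=1/N$. Then $\wt d$, $c_0\wt T$ and $C_m$ are
bounded, while
\[
\wt c=O(n^{-2}),\qquad L=O(n^{-1}),\qquad \h_1=O(n^{-3}/N),\qquad
\epsilon=O(N).
\]
So the right side of \eqref{eq:o1} is $O(n^{-5\gamma})=o(n^{-4})$.

We now bound the left side from below. Write the variable $M$ from the proof of
Proposition~\ref{pr:est} as $B_{\langle M\rangle}$, and let $\xi=B_H/\sqrt H$,
a standard normal variable. Before projection, the estimate equals
$\alpha+N\xi$ on $\{\tau\le T_0\}$ and $0$ elsewhere. Hence
$\P(\wh\alpha=\alpha_1)\ge\P(\xi\ge1)$.

For a drift parameter $a\le-N$ and $v=\beta^2/(4|a|)$,
\[
\E\cos Y^{t,y}_{t+u}=\cos(ye^{au})\,e^{-v(1-e^{2au})}
=e^{-v}+O\big((1+|y|)e^{-Nu}\big).
\]
Since $Q_*\wt T=3/n$, expanding the exponential in \eqref{eq:L} shows that the
corresponding fixed point equals $1+n(T-t)(2+e^{-v})+O(n^{-2})$, uniformly for
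$|y|\le n$. Here $v=1/8$ for $a=\alpha$, and $v=1/4$ for $a=\alpha_1$.

Let $n$ be large and $T-t\ge\wt T/2$. The event
$\{\wh\alpha=\alpha_1,\ |Y_t|\le n\}$ has probability at least
$\P(\xi\ge1)-n^{-2}$. On it, $|g_t-h_t|$ is at least a positive constant times
$n^{-1}$. As $g_t,h_t\in[1,2]$, the rate \eqref{eq:ellhat} is then at least a
positive constant times $n^{-2}$. The conditional mean \eqref{eq:cond} is at
least $e^{-1}$. By \eqref{eq:id}, the expected loss is at least a positive
constant times $n^{-4}$, so \eqref{eq:o1} fails for large $n$.
\end{example}

\end{document}
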